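# A renorming converse to the negative alignment theorem, and the failure of strong maximality in nonreflexive spaces

Claude

*Autonomous unpublished manuscript*

## 0. Introduction

Throughout, $E$ is a nonzero real Banach space, regarded as a subspace of $E^{**}$, and $\langle z,x^*\rangle$ is the value of $z\in E^{**}$ at $x^*\in E^*$. For $b=(z,z^*)$ and $c=(y,y^*)$ in $E^{**}\times E^*$, put

$$q(b):=\langle z,z^*\rangle\quad\text{and}\quad [b,c]:=\langle z,y^*\rangle+\langle y,z^*\rangle .$$

Thus $q(b-c)=q(b)-[b,c]+q(c)$, and every convex combination satisfies

$$\sum_i\lambda_iq(m_i)-q\Big(\sum_i\lambda_im_i\Big)=\frac12\sum_{i,l}\lambda_i\lambda_l\,q(m_i-m_l).\tag{0.0.1}$$

The point $b$ is *related* to a set $M$ if $q(b-m)\ge0$ for all $m\in M$, and *strictly related* if all these inequalities are strict. For $S\colon E\to2^{E^*}$, let $G(S)$ be the graph of $S$, and let $\overline G(S)$ be the set of points of $E^{**}\times E^*$ related to $G(S)$. Then $S$ is *monotone* if $G(S)\subset\overline G(S)$, and *maximal monotone* if $G(S)=\overline G(S)\cap(E\times E^*)$. We call $S$ *linear* if $G(S)$ is a linear subspace. This covers unbounded operators as well as multivalued ones.

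**Definition 0.1.** $S$ is *ultramaximal monotone* if $G(S)=\overline G(S)$.

**Definition 0.2.** A point $(z,z^*)\in E^{**}\times E^*$ is *negatively aligned* with $(x,x^*)\in E\times E^*$, with *sides* $(A,B)$, if

$$\|z-x\|=A,\qquad\|z^*-x^*\|=B\qquad\text{and}\qquad\langle z-x,z^*-x^*\rangle=-AB .$$

A monotone $S$ is *of type (NA)* if, for each $(x,x^*)\in (E\times E^*)\setminus G(S)$, some point of $G(S)$ is negatively aligned with $(x,x^*)$ with positive sides. It is *of type (BNA)* if, for each $(x,x^*)\in E\times E^*$, some point of $G(S)$ is negatively aligned with $(x,x^*)$ with equal sides. The letter B stands for "balanced". Type (BNA) implies type (NA), which implies maximal monotonicity.

Bauschke and Simons proved in [1], Theorem 3.5 that *every single-valued linear ultramaximal monotone operator is of type (NA)*. Yao removed the assumptions of linearity and single-valuedness in [12], Proposition 3.11 and Theorem 3.12. Both proofs give type (BNA). Since ultramaximality is unaffected by renorming, these conclusions hold for every equivalent norm.

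Our main purpose is to prove the converses, so that these sufficient conditions become characterizations:

- *A linear monotone $S$ is ultramaximal if, and only if, it is of type (NA) for every equivalent norm* (Theorem 2.2).
- *An arbitrary monotone $S$ is ultramaximal if, and only if, it is of type (BNA) for every equivalent norm* (Theorem 2.1).

Linearity cannot be omitted from the first statement: Theorem 3.1 gives a counterexample on $c_0$. For the zero operator, the first statement reduces to Klee's characterization of reflexivity by norm attainment in all equivalent norms [5]. We do not know whether one norm suffices for linear operators (Problem 2.4).

We also consider the other strengthening of maximality studied in [1].

**Definition 0.3.** A monotone $S$ is *maximal with respect to* a set $D\subset E\times E^*$ if either $D$ meets $G(S)$, or there exists $m\in G(S)$ such that $q(b-m)<0$ for all $b\in D$. It is *strongly maximal monotone* if it is maximal with respect to all sets $K\times\{x^*\}$ and $\{x\}\times L$, where $K\subset E$ is nonempty, convex and weakly compact, and $L\subset E^*$ is nonempty, convex and weak\* compact.

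Linear maximal monotone operators are strongly maximal ([1], Theorem 1.1), and so are maximal monotone multifunctions of Gossez's type (D) (see [9] and [10]). Problem 0.2 of [1] asks for a maximal monotone multifunction that is not strongly maximal. We show in Theorem 4.3 that *such a multifunction exists if, and only if, $E$ is not reflexive*. In every nonreflexive space, each half of the definition can be made to fail with a line segment.

The closest earlier work is Yang's counterexample [11] to Rockafellar's sum conjecture, simplified by Boţ [2]. In their examples, the values of a linear functional on the domain have a gap. We take the idea of such a gap from them, and Lemma 4.1 shows that their examples on $c_0$ are not strongly maximal. Yang's counterexamples cover spaces with a subspace or quotient isomorphic to $c_0$ or $\ell^1$. We use a different construction, which requires only nonreflexivity.

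Two known theorems will be used. The first is [8], Theorem 7.2 (see also [1], Theorem 3.4).

**Theorem 0.4.** *Let $D$ be a nonempty convex set, $F$ a Banach space, $f\colon D\to\mathbb R$ convex and $g\colon D\to F$ affine. If $f+\|g\|^2\ge0$ on $D$, then there exists $y^*\in F^*$ such that $f-2\langle g,y^*\rangle\ge\|y^*\|^2$ on $D$.*

The second, due to Marques Alves and Svaiter ([6], Theorem 4.4), says that type (NI) implies type (D).

**Theorem 0.5.** *Let $S$ be maximal monotone, and suppose that $\inf_{m\in G(S)}q(b-m)\le0$ for all $b\in E^{**}\times E^*$. Then every point of $\overline G(S)$ is the weak\* $\times$ norm limit of a bounded net in $G(S)$.*

We shall also need two standard consequences of the Hahn–Banach and Helly theorems. Let $z\in E^{**}\setminus E$ and $R>\max\{\|z\|,1/\operatorname{dist}(z,E)\}$, so that $R>1$.

**(H1)** Given finitely many points of $E$, there exists $u^*\in E^*$ vanishing at them, with $\|u^*\|\le R$ and $\langle z,u^*\rangle=1$.

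**(H2)** Given finitely many points of $E^*$, there exists $u\in E$ agreeing with $z$ at them, with $\|u\|\le R$.

Using these alternately to produce a triangular system is a classical device (see James [4]).

## 1. Negative alignment in the bidual

Our first lemma isolates the argument of [1], Theorem 3.5, in a form that applies to nonlinear operators.

**Lemma 1.1.** *Let $S$ be monotone, $G(S)\neq\emptyset$ and $(x,x^*)\in E\times E^*$. Then there exists $b\in\overline G(S)$ with the following property: if $q(b-m)=0$ for some $m\in G(S)$, then $b$ is negatively aligned with $(x,x^*)$ with equal sides.*

**Proof.** After a translation, $(x,x^*)=(0,0)$. Give $F:=E\times E^*$ the $\ell^2$-sum norm. For finitely supported probability vectors $\lambda$ on $G(S)$, put $f(\lambda):=2\sum\lambda_mq(m)$ and $g(\lambda):=\sum\lambda_mm$. By (0.0.1), $f\ge2q(g)\ge-\|g\|^2$. Theorem 0.4 provides $b=(z,z^*)\in E^{**}\times E^*$ such that $2q(m)-2[m,b]\ge\|z\|^2+\|z^*\|^2$ for all $m\in G(S)$. Hence

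$$2q(b-m)\ge\|z\|^2+\|z^*\|^2+2\langle z,z^*\rangle\ge(\|z\|-\|z^*\|)^2\ge0 .$$

If the left side vanishes, then equality holds throughout, which is the assertion. ▌

Call $z\in E^{**}\setminus E$ *remote* if it lies in the weak\* closure of a separable subspace of $E$. If $z$ is remote, so is $\lambda z+x$ for all $\lambda\ne0$ and $x\in E$. Call $(z,z^*)\in\overline G(S)$ *exceptional* if it is strictly related to $G(S)$ or $z$ is remote. When $S$ is maximal monotone, either condition forces $z\notin E$.

**Lemma 1.2.** *If $S$ is maximal monotone but not ultramaximal, then $\overline G(S)$ contains an exceptional point.*

**Proof.** We may suppose that no point is strictly related to $G(S)$, so that Theorem 0.5 applies. Take $(z_0,z^*)\in\overline G(S)\setminus G(S)$ and a bounded net in $G(S)$ converging to it. By maximality, $z_0\notin E$.

Using (H1), choose inductively a bounded sequence $(v_n^*)$ in $E^*$ and terms $(w_n,w_n^*)$ of the net such that $\langle z_0,v_n^*\rangle=1$, $\|w_n^*-z^*\|<1/n$, and

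$$\langle w_l,v_n^*\rangle=0\quad(l<n),\qquad\langle w_n,v_l^*\rangle\ge\tfrac12\quad(l\le n).$$

Let $z$ be a weak\* cluster point of $(w_n)$, and let $Y$ be the closed span of the $w_n$. Since $(w_n)$ is bounded and $w_n^*\to z^*$ in norm, $(z,z^*)\in\overline G(S)$. Also $z$ lies in the weak\* closure of $Y$, and $\langle z,v_l^*\rangle\ge\frac12$ for all $l$. If $z$ belonged to $E$, it would belong to $Y$, on which $v_l^*\to0$ pointwise. So $z\notin E$, and $z$ is remote. ▌

**Lemma 1.3.** *Let $z\in E^{**}$, $v\in E$ and $j^*,k^*\in E^*$ satisfy*

$$\langle z,j^*\rangle=\langle z+v,j^*\rangle=1,\qquad|\langle z,k^*\rangle|\le1,\qquad|\langle z+v,k^*\rangle|\le1 .$$

*Then $E$ has an equivalent norm for which $\|z\|=\|z+v\|=\|j^*\|=1$ and $\|k^*\|\le1$, and for which, if $z$ is remote, $j^*$ does not attain its norm on the unit ball of $E$.*

**Proof.** If $z$ is remote, let $Y$ be a separable closed subspace of $E$ that contains $v$ and has $z$ in its weak\* closure. By (H1), there is a bounded sequence $(v_n^*)$, tending to $0$ pointwise on $Y$, with $\langle z,v_n^*\rangle=1$ and $\langle v,v_n^*\rangle=0$. If $z$ is not remote, put $Y:=E$ and $v_n^*:=j^*$. In both cases, $z$ and $z+v$ vanish at every $v_n^*-j^*$.

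Let $Q\colon E\to E/Y$ be the quotient map and $\rho:=\max\{\|z\|,\|z+v\|\}$. Define $V\colon E\to E\oplus_\infty\mathbb R\oplus_\infty(\mathbb R\oplus_1\ell^1\oplus_1E/Y)$ by

$$Vx:=\Big(x/\rho,\ \langle x,k^*\rangle,\ \langle x,j^*\rangle,\ \big(2^{-n}\langle x,v_n^*-j^*\rangle\big)_n,\ Qx\Big).$$

Then $x\mapsto\|Vx\|$ is an equivalent norm, for which $\|j^*\|\le1$ and $\|k^*\|\le1$. Its bidual norm is $\|V^{**}\cdot\|$. The fourth component of $V$ is a norm limit of finite rank operators, so its second adjoint is given by the same formula. Thus the last two components of $V^{**}z$ and $V^{**}(z+v)$ vanish, and both vectors have norm $1$. It follows that $\|j^*\|=1$.

Finally, if $\|Vx\|\le1$ and $\langle x,j^*\rangle=1$, then $x\in Y$ and $\langle x,v_n^*\rangle=1$ for all $n$. This is impossible when $z$ is remote. ▌

**Lemma 1.4.** *Suppose that $(w,w^*)\in G(S)$ and $(z,z^*)\in\overline G(S)$ are negatively aligned with $(x,x^*)$, with sides $(\alpha,\beta)$ and $(A,B)$ respectively. Then*

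$$(\alpha-A)(B-\beta)\ge0 .$$

*The inequality is strict if $(z,z^*)$ is strictly related to $G(S)$. It is also strict if $\alpha>0$ and $x^*-z^*$ does not attain its norm.*

**Proof.** Both assertions can be read from

$$\begin{aligned}0\le\langle w-z,w^*-z^*\rangle&=\langle w-x,x^*-z^*\rangle+\langle z-x,x^*-w^*\rangle-\alpha\beta-AB\\&\le\alpha B+A\beta-\alpha\beta-AB .\qquad ▌\end{aligned}$$

## 2. Characterizations of ultramaximal monotone operators

**Theorem 2.1.** *A monotone $S\colon E\to2^{E^*}$ is ultramaximal if, and only if, it is of type (BNA) for every equivalent norm on $E$.*

**Proof.** If $S$ is ultramaximal, then the point $b$ of Lemma 1.1 lies in $G(S)$, and we may take $m=b$. This recovers the result of [12].

Suppose now that $S$ is of type (BNA) for every equivalent norm, but is not ultramaximal. Lemma 1.2 gives an exceptional point $(z,z^*)$. Choose $j^*$ with $\langle z,j^*\rangle=1$, and renorm $E$ by Lemma 1.3 with $v=0$ and $k^*=0$. Then $(z,z^*)$ is negatively aligned with $(0,z^*+j^*)$ with sides $(1,1)$. By hypothesis, so is a point of $G(S)$, with sides $(\alpha,\alpha)$. Lemma 1.4 gives $-(\alpha-1)^2\ge0$, so $\alpha=1$. The strict form of that lemma now applies and gives a contradiction. ▌

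Type (NA) gives no control over the ratio of the sides, so we must exclude all ratios with a single norm. Linearity allows us to do this by providing segments of exceptional points. The following is our main result.

**Theorem 2.2.** *Let $S\colon E\to2^{E^*}$ be linear and monotone. The following are equivalent.*

*(a) $S$ is ultramaximal monotone.*

*(b) $S$ is of type (BNA) for every equivalent norm on $E$.*

*(c) $S$ is of type (NA) for every equivalent norm on $E$.*

**Proof.** Only (c)$\Rightarrow$(a) remains to be shown. Suppose that (c) holds and (a) fails. By Lemma 1.2, exceptional points exist. By linearity, $\overline G(S)$ is invariant under multiplication by nonzero scalars and under addition of points of $G(S)$. These operations preserve each of the two kinds of exceptional point.

In each case below, we choose a norm and a point $(x,x^*)$ with which some point of $\overline G(S)$ is negatively aligned with positive sides. This implies that $(x,x^*)\notin G(S)$. So (c) provides a point of $G(S)$ negatively aligned with $(x,x^*)$, whose sides we denote by $(\alpha,\beta)$, with $\alpha,\beta>0$.

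*Case 1: some exceptional point $(z,z^*)$ has $\langle z,z^*\rangle>0$.* After scaling, $\langle z,z^*\rangle=1$. Renorm $E$ by Lemma 1.3 with $j^*=z^*$, $v=0$ and $k^*=0$, and put $(x,x^*):=(0,z^*)$. For $0<\mu<1$, the point $\mu(z,z^*)$ is negatively aligned with $(x,x^*)$ with sides $(\mu,1-\mu)$. Either this point is strictly related to $G(S)$, or $(1-\mu)z^*$ does not attain its norm. By Lemma 1.4,

$$(\alpha-\mu)(1-\mu-\beta)>0\qquad(0<\mu<1).$$

If $\alpha<1$, this fails at $\mu=\alpha$. If $\alpha\ge1$, it fails for $\mu$ near $1$.

Suppose from now on that Case 1 does not occur. Since $(0,0)\in G(S)$, the function $q$ vanishes at every exceptional point, and no point is strictly related to $G(S)$. Fix $(z,z^*)\in\overline G(S)$ with $z$ remote. Then $q((z,z^*)+\lambda m)=0$ for all $m\in G(S)$ and $\lambda\in\mathbb R$. Hence $\langle z,z^*\rangle=0$ and

$$(s,s^*)\in G(S)\quad\Longrightarrow\quad\langle s,s^*\rangle=0\ \text{ and }\ \langle z,s^*\rangle=-\langle s,z^*\rangle.\tag{2.2.1}$$

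*Case 2: $z^*$ vanishes on the domain of $S$.* By (2.2.1), $(\mu z,0)\in\overline G(S)$ for all $\mu>0$. Choose $j^*$ with $\langle z,j^*\rangle=1$, renorm $E$ by Lemma 1.3 with $v=0$ and $k^*=0$, and put $(x,x^*):=(0,j^*)$. Then $(\mu z,0)$ is negatively aligned with $(x,x^*)$ with sides $(\mu,1)$, and $j^*$ does not attain its norm. Taking $\mu=\alpha$ contradicts Lemma 1.4.

*Case 3: there exists $(v,v^*)\in G(S)$ with $\langle v,z^*\rangle=1$.* Put $j^*:=-v^*$ and $k^*:=z^*$. By (2.2.1),

$$\langle z,j^*\rangle=\langle z+v,j^*\rangle=\langle z+v,k^*\rangle=1\quad\text{and}\quad\langle z,k^*\rangle=0 .$$

Renorm $E$ by Lemma 1.3 and put $(x,x^*):=(0,z^*)$. Let $0<\mu\le1$. Then $z+\mu v$ and $(1-\mu)k^*+\mu j^*$ have norm $1$. The latter functional does not attain its norm, because $j^*$ does not. Consider the following two points of $\overline G(S)$.

- The point $\mu(z+v,z^*+v^*)$ is negatively aligned with $(x,x^*)$ with sides $(\mu,1)$. Here $x^*-\mu(z^*+v^*)=(1-\mu)k^*+\mu j^*$.
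- The point $(z+\mu v,z^*+\mu v^*)$ is negatively aligned with $(x,x^*)$ with sides $(1,\mu)$. Here $x^*-(z^*+\mu v^*)=\mu j^*$.

The strict form of Lemma 1.4 applies to both, and gives

$$(\alpha-\mu)(1-\beta)>0\quad\text{and}\quad(\alpha-1)(\mu-\beta)>0\qquad(0<\mu\le1).$$

If $\alpha\le1$, the first inequality fails at $\mu=\alpha$. If $\beta\le1$, the second fails at $\mu=\beta$. Otherwise both fail at $\mu=1$. ▌

**Remark 2.3.** By [1], Remark 3.10, no bounded linear operator from $c_0$ or $C[0,1]$ into its dual is ultramaximal monotone. Consequently, every bounded monotone linear operator on either space fails to be of type (NA) for some equivalent norm.

**Problem 2.4.** Must a linear operator that is of type (NA) for one norm be ultramaximal? For the zero operator, the affirmative answer is James's theorem.

## 3. The need for linearity

**Theorem 3.1.** *There is a surjective maximal monotone $S\colon c_0\to2^{\ell^1}$ that is of type (NA) for every equivalent norm on $c_0$, but is not ultramaximal.*

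**Proof.** *Step 1: a family of weights.* Put $\theta_k:=k/(k+1)$ for $k\ge1$, and let $s>0$. On $(s,\infty)$, the function $\mu\mapsto\sum_k(s-\theta_k\mu)^+$ is locally a finite sum, and hence continuous. It vanishes at $2s$ and tends to $\infty$ as $\mu\downarrow s$. Choose $\mu(s)$ at which it equals $1$, and put

$$\lambda_k(s):=(s-\theta_k\mu(s))^+ .$$

Then $0\le\lambda_k(s)\le s$ and $\sum_k\lambda_k(s)=1$. Moreover $(s-\lambda_k(s))/\theta_k\le\mu(s)$, with equality when $\lambda_k(s)>0$. Therefore

$$\sum_k\theta_k^{-1}\big(\lambda_k(s)-\lambda_k(s')\big)\big(s-\lambda_k(s)\big)\ge0\qquad(s,s'>0).\tag{3.1.1}$$

If $\lambda_N(s)>0$, then $\mu(s)<s/\theta_N$, and so $1\ge s\sum_{k\le N}(1-\theta_k/\theta_N)$. The last sum tends to $\infty$ with $N$. Thus, for each $\delta>0$, there exists $N_\delta$ such that $\lambda_k(s)=0$ whenever $s\ge\delta$ and $k>N_\delta$.

*Step 2: the operator.* For $y\in\ell^1\setminus\{0\}$, put

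$$r_n(y):=\sum_{i\ge n}|y_i|\quad\text{and}\quad P_n(y):=\sum_k\theta_k^{-1}\min\{\lambda_k(\|y\|_1),r_n(y)\}.$$

Then

$$0\le P_n(y)\le2,\qquad\text{and}\qquad P_n(y)\le2N_\delta\,r_n(y)\ \text{ if }\|y\|_1\ge\delta.\tag{3.1.2}$$

Let $M\subset c_0\times\ell^1$ consist of $(0,0)$ and all $(x,y)$ with $y\neq0$ such that $|x_n|\le P_n(y)$ and $x_ny_n=P_n(y)|y_n|$ for all $n$. By (3.1.2), every $y\in\ell^1$ occurs as a second coordinate.

We check that $M$ is monotone. Clearly $q\ge0$ on $M$. If $(x,y),(x',y')\in M$ and $y,y'\ne0$, then

$$\langle x-x',y-y'\rangle\ge\sum_n\big(P_n(y)-P_n(y')\big)\big(|y_n|-|y_n'|\big).\tag{3.1.3}$$

Fix $k$, and put $s:=\|y\|_1$, $\lambda:=\lambda_k(s)$, $\xi_n:=\min\{\lambda,r_n(y)\}$ and $\eta_n:=|y_n|-(\xi_n-\xi_{n+1})$. Then $\eta_n\ge0$, $\sum_n\eta_n=s-\lambda$, and $\xi_n=\lambda$ whenever $\eta_n>0$. Define the primed quantities from $y'$ in the same way, and put $\Delta_n:=\xi_n-\xi_n'$. Since $\Delta_n(\Delta_n-\Delta_{n+1})\ge\frac12(\Delta_n^2-\Delta_{n+1}^2)$ and $\Delta_n\to0$,

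$$\begin{aligned}\sum_n\Delta_n(|y_n|-|y_n'|)&=\sum_n\Delta_n(\Delta_n-\Delta_{n+1})+\sum_n\Delta_n(\eta_n-\eta_n')\\&\ge(\lambda-\lambda')(s-\lambda)+(\lambda'-\lambda)(s'-\lambda').\end{aligned}$$

Multiply by $\theta_k^{-1}$, sum over $k$ and use (3.1.1) twice. This shows that the right side of (3.1.3) is nonnegative.

Let $S\colon c_0\to2^{\ell^1}$ be any maximal monotone multifunction with $G(S)\supset M$. Then $S$ is surjective.

*Step 3: $S$ is not ultramaximal.* Let $e_n$ be the unit vectors, and put $\gamma_n:=\sum_k\theta_k^{-1}\lambda_k(1/n)\in[1,2]$. Then $(\gamma_n(e_1+\dots+e_n),e_n/n)\in M$. If $\gamma$ is a cluster point of $(\gamma_n)$, then $((\gamma,\gamma,\dots),0)\in\overline G(S)\setminus G(S)$.

*Step 4: the points of $\overline G(S)\setminus G(S)$.* Let $(z,y)\in\overline G(S)$ and $z_n\ne0$. For small $t\neq0$ of the same sign as $z_n$, choose $(x,y+te_n)\in M$. Then $t(x_n-z_n)\ge0$, so

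$$|z_n|\le P_n(y+te_n)\le2 .$$

If $y\ne0$, use (3.1.2) with $\delta=\|y\|_1/2$ and let $t\to0$. This gives $|z_n|\le2N_\delta r_n(y)$ for all $n$, so $z\in c_0$ and, by maximality, $(z,y)\in G(S)$. Consequently,

$$\overline G(S)\setminus G(S)\subset\{(z,0)\colon\ z\notin c_0,\ \|z\|_\infty\le2\}.\tag{3.1.4}$$

*Step 5: type (NA).* Fix an equivalent norm $\|\cdot\|$ on $c_0$ and $(x,x^*)\in(c_0\times\ell^1)\setminus G(S)$. For $t>0$, let $b_t$ be given by Lemma 1.1 for the norm $\sqrt t\,\|\cdot\|$.

Suppose that $b_t\notin G(S)$. Then $b_t=(z,0)$ as in (3.1.4). Taking $m=(0,0)$ in Lemma 1.1, we obtain $t\|z-x\|=\|x^*\|$. If $x^*=0$, this is impossible because $z\notin c_0$. If $x^*\ne0$, it is impossible for small $t$ because $\|z\|_\infty\le2$.

So $b_t\in G(S)$ for some $t$. Taking $m=b_t$, we see that $b_t$ is negatively aligned with $(x,x^*)$ for the norm $\sqrt t\,\|\cdot\|$, with equal and therefore positive sides. Negative alignment with positive sides is unchanged by rescaling the norm. ▌

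## 4. Strong maximality and reflexivity

We first show that a gap in the values of a suitable linear functional on the graph rules out strong maximality.

**Lemma 4.1.** *Let $S$ be monotone, $p\in E\times E^*$ and $q(p)=0$. Suppose that $\{[m,p]\colon m\in G(S)\}$ contains numbers of both signs and misses $(-1,1)$. Then there exist $b\in E\times E^*$ and $\rho>0$ such that $S$ is not maximal with respect to $\{b+tp\colon|t|\le\rho\}$.*

**Proof.** Choose a convex combination $b$ of two points $m_+,m_-\in G(S)$ with $[b,p]=0$, and put $\rho:=1+q(m_+-m_-)$. Let $m\in G(S)$. Applying (0.0.1) to $m_+-m$ and $m_--m$ gives $q(b-m)\ge-\rho$. Hence

$$q(b+tp-m)=q(b-m)-t[m,p]\ge0$$

for one of $t=\pm\rho$. On the other hand, $[b+tp,p]=0$ for all $t$, so the segment misses $G(S)$. ▌

**Theorem 4.2.** *Let $E$ be nonreflexive, and let $p=(e,e^*)\in E\times E^*$ be nonzero with $q(p)=0$. Then there is a maximal monotone $S\colon E\to2^{E^*}$ such that*

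$$\{[m,p]\colon m\in G(S)\}=\{-1,1\}.$$

**Proof.** *Step 1: reduction to the separable case.* Choose a separable nonreflexive closed subspace $Y$ containing $e$, with $(e,e^*|_Y)\ne(0,0)$. Suppose that $S_0$ solves the problem on $Y$, and put

$$G(S):=\{(y,x^*)\in Y\times E^*\colon(y,x^*|_Y)\in G(S_0)\}.$$

This set is monotone and invariant under addition of $\{0\}\times Y^\perp$. Thus any $(x,x^*)\in E\times E^*$ related to it has $x\in Y$. By the Hahn–Banach theorem, $(x,x^*|_Y)$ is then related to $G(S_0)$, so $(x,x^*)\in G(S)$. Hence $S$ solves the problem on $E$.

We may therefore suppose that $E$ is separable. We shall construct a monotone set $M$ on which $[\,\cdot\,,p]$ takes both values $\pm1$, and such that $[b,p]=\pm1$ for every $b\in E\times E^*$ related to $M$. Any maximal monotone extension of $M$ then has the required property. We use the sum norm on $E^{**}\times E^*$.

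*Step 2: a triangular system.* Choose $z\in E^{**}\setminus E$ with $\langle z,e^*\rangle=0$, put $\zeta:=(z,0)$, and take $R$ as in (H1) and (H2). Let $(x_n)$ be dense in $E$ and let $(x_n^*)\subset E^*$ separate the points of $E$, with $(x_1,x_1^*)=p$.

Choose inductively $u_n^*\in E^*$ and $u_n\in E$ of norm at most $R$ as follows. The functional $u_n^*$ vanishes at $x_1,\dots,x_n,u_1,\dots,u_{n-1}$ and satisfies $\langle z,u_n^*\rangle=1$. The vector $u_n$ agrees with $z$ at $x_1^*,\dots,x_n^*,u_1^*,\dots,u_n^*$. Then $u_n^*\to0$ weak\*. Put

$$C_n:=\operatorname{span}\{x_l,u_l\colon l\le n\}\times\operatorname{span}\{x_l^*,u_l^*\colon l\le n\},\qquad C:=\bigcup_nC_n .$$

We have $\langle u_n,u_n^*\rangle=1$ and, for $n\ge2$,

$$(x,x^*)\in C_{n-1}\quad\Longrightarrow\quad\langle x,u_n^*\rangle=0\ \text{ and }\ \langle u_{n-1},x^*\rangle=\langle u_n,x^*\rangle=\langle z,x^*\rangle.\tag{4.2.1}$$

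The functionals $[c,\cdot\,]$ with $c\in C$ separate the points of $E\times E^*$. Fix $d\in C$ with $[d,p]=1$.

A *test* is a triple $(c,\varepsilon,r)\in C\times(0,\infty)\times\mathbb R$ with $[c,p]=\pm1$. Choose a sequence of tests $(c_k,\varepsilon_k,r_k)_{k\ge1}$ such that, for each $n$, those with $c_k\in C_n$ are dense among all tests with $c\in C_n$. Put

$$g_k:=c_k+\varepsilon_k\zeta\qquad\text{and}\qquad N_k:=1+|r_k|+R\|c_k\|+3R\varepsilon_k .$$

*Step 3: the construction.* Let $\kappa\colon\mathbb N\to\mathbb N$ take every value infinitely often. Put $d_0:=d$ and $n_0:=1$. At stage $i\ge1$, let $k:=\kappa(i)$. If this value occurs for the first time, choose

$$\beta_k\ge\max\Big\{2kN_k,\ \frac{|q(g_k)-r_k|}{\varepsilon_k},\ \max_{0\le l<i}|[d_l,g_k]|\Big\},$$

and put $t_k:=(q(g_k)-r_k)/(\varepsilon_k\beta_k)\in[-1,1]$. In either case, choose $n=n_i>n_{i-1}$ with $c_k,d\in C_{n-1}$, and define two points of $C_n$ by

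$$m_i:=c_k+\Big(\varepsilon_k\big((1-t_k)u_{n-1}+t_ku_n\big),\,-\beta_ku_n^*\Big),$$

$$d_i:=d_{i-1}+\beta_k^{-1}[d_{i-1},m_i]\,(u_n-u_{n-1},0).$$

By (4.2.1), with $k=\kappa(i)$,

$$q(m_i)=q(g_k)-\varepsilon_k\beta_kt_k=r_k\qquad\text{and}\qquad[c,m_i]=[c,g_k]\quad(c\in C_{n_i-1}).\tag{4.2.2}$$

In particular, $[m_i,p]=[c_k,p]=\pm1$. Writing $h_i:=-[\zeta,m_i]=\beta_k-[\zeta,c_k]$, we also have

$$\|g_k\|\le N_k,\qquad\|m_i\|\le2R\beta_k\qquad\text{and}\qquad h_i\ge\beta_k/2\ge kN_k.\tag{4.2.3}$$

The point $(u_n-u_{n-1},0)$ pairs to $0$ with $\zeta$ and with $C_{n-1}$, and to $-\beta_k$ with $m_i$. By induction, $[d_i,p]=1$ and $[d_i,m_l]=0$ for $l\le i$. Also $[d_i,g_k]=[d_{i-1},g_k]$ for all $k\in\{\kappa(1),\dots,\kappa(i)\}$. The choice of $\beta_k$ therefore gives $|[d_i,g_k]|\le\beta_k$ for all $i$ and $k$. Together with (4.2.2), this yields

$$[d_i,p]=1,\qquad[d_i,m_l]=0\quad(l\le i),\qquad|[d_i,m_l]|\le\beta_{\kappa(l)}\quad(l>i).\tag{4.2.4}$$

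Define $I\subset\mathbb N$ recursively by admitting $i$ exactly when $q(m_i-m_l)>0$ for all $l\in I$ with $l<i$. Then $1\in I$, and $M:=\{m_i\colon i\in I\}$ is monotone.

*Step 4: an inequality for related points.* For $c\in C$ and $\varepsilon>0$, put

$$\Phi(c,\varepsilon):=\sup_{i\in I}\big([c,m_i]-\varepsilon h_i-q(m_i)\big).$$

This is the Fitzpatrick function [3] of $M$, evaluated at $c+\varepsilon\zeta$. By (4.2.2) and (4.2.3), there is a constant $K_c$ with $|[c,m_i]|\le K_cN_{\kappa(i)}$ for all $i$. So

$$\Phi(c,\varepsilon)\le\sup_kN_k(K_c+1-\varepsilon k)<\infty .$$

Being finite and convex, $\Phi$ is continuous on each $C_n\times(0,\infty)$.

Call the $k$th test *good* if $r_k>\Phi(c_k,\varepsilon_k)$. In this case every $i$ with $\kappa(i)=k$ belongs to $I$, since, for $l\in I$ with $l<i$,

$$q(m_i-m_l)=r_k-\big([c_k,m_l]-\varepsilon_kh_l-q(m_l)\big)>0 .$$

By density and continuity, if $c\in C$, $[c,p]=\pm1$ and $\varepsilon>0$, then $(c,\varepsilon,\Phi(c,\varepsilon))$ is a limit of good tests. In particular, $[\,\cdot\,,p]$ takes both values $\pm1$ on $M$.

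Now let $b=(y,y^*)\in E\times E^*$ be related to $M$, and put $H:=3R\|y^*\|$. If the $k$th test is good and $\kappa(i)=k$, then

$$q(b)+r_k\ge[b,m_i]\ge[b,c_k]-\varepsilon_kH-\beta_k\langle y,u_{n_i}^*\rangle .$$

The last term tends to $0$ as $i\to\infty$ with $\kappa(i)=k$. Passing then to limits of good tests, we obtain

$$q(b)+\Phi(c,\varepsilon)\ge[b,c]-\varepsilon H\qquad(c\in C,\ [c,p]=\pm1,\ \varepsilon>0).\tag{4.2.5}$$

*Step 5: separation.* Fix $\sigma\in\{-1,1\}$. Put $C^0:=\{c\in C\colon[c,p]=0\}$ and

$$f_i:=\sigma[d,m_i-b]-q(m_i)+q(b).$$

Applying (4.2.5) to $c+\sigma d$ gives

$$\sup_{i\in I}\big([c,m_i-b]+\varepsilon(H-h_i)+f_i\big)\ge0\qquad(c\in C^0,\ \varepsilon>0).\tag{4.2.6}$$

Let $c_1',c_2',\dots$ span $C^0$. We claim that, for each $\nu\ge1$, there is a finitely supported probability vector $\lambda^\nu$ on $I$ such that

$$\Big|\sum_i\lambda_i^\nu[c_l',m_i-b]\Big|<\frac1\nu\quad(l\le\nu),\qquad\sum_i\lambda_i^\nu h_i<H+1,\qquad\sum_i\lambda_i^\nu f_i>-\frac1\nu.\tag{4.2.7}$$

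If not, the convex hull of the vectors $\big(([c_l',m_i-b])_{l\le\nu},\,H-h_i,\,f_i\big)$, $i\in I$, misses the set

$$(-1/\nu,1/\nu)^\nu\times(-1,\infty)\times(-1/\nu,\infty),$$

which is an open convex neighborhood of $0$ in $\mathbb R^{\nu+2}$. Separation gives $c\in C^0$ and $\varepsilon,\gamma\ge0$ such that

$$\sup_{i\in I}\big([c,m_i-b]+\varepsilon(H-h_i)+\gamma f_i\big)<0 .$$

Since $\Phi(\sigma d,1)<\infty$, the numbers $H-h_i+f_i$, $i\in I$, are bounded above. We may therefore add the same small positive number to $\varepsilon$ and $\gamma$ without losing the strict inequality. Division by $\gamma$ then contradicts (4.2.6). This proves the claim.

*Step 6: passage to the limit.* Put $\Lambda_k^\nu:=\sum_{\kappa(i)=k}\lambda_i^\nu$. Along a subsequence, $\lambda_i^\nu\to\lambda_i$ and $\Lambda_k^\nu\to\Lambda_k$ for all $i$ and $k$. Put

$$\omega_k:=\Lambda_k-\sum_{\kappa(i)=k}\lambda_i\ge0 .$$

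By (4.2.3) and (4.2.7), $\sum_k\Lambda_k^\nu\beta_k\le2(H+1)$, and hence $\sum_{k>K}\Lambda_k^\nu N_k\le(H+1)/K$ for all $K\ge1$. The same bounds hold for $(\Lambda_k)$. Consequently

$$\sum_k\Lambda_k^\nu\psi_k\to\sum_k\Lambda_k\psi_k\qquad\text{whenever }\sup_k|\psi_k|/N_k<\infty.\tag{4.2.8}$$

In particular, $\sum_k\Lambda_k=1$ and $\sum_i\lambda_i^\nu q(m_i)\to\sum_k\Lambda_kr_k$.

By (4.2.3), both series in

$$b':=\sum_i\lambda_im_i+\sum_k\omega_kg_k$$

converge absolutely in $E^{**}\times E^*$. For $c\in C$, write

$$\sum_i\lambda_i^\nu[c,m_i]=\sum_k\Lambda_k^\nu[c,g_k]+\sum_i\lambda_i^\nu[c,m_i-g_{\kappa(i)}].$$

By (4.2.2), the last sum runs over a fixed finite set of indices. So, by (4.2.8), the left side tends to $[c,b']$. It follows from (4.2.7) that $[c,b'-b]=0$ for all $c\in C^0$. With $\tau:=[d,b'-b]$, this means that

$$[c,b'-b-\tau p]=0\qquad(c\in C).$$

The first coordinate of $b'-b-\tau p$ differs from $(\sum_k\omega_k\varepsilon_k)z$ by an element of $E$. Taking $c=(0,u_n^*)$ and letting $n\to\infty$ gives $\sum_k\omega_k\varepsilon_k=0$, so every $\omega_k$ vanishes. Thus $b'\in E\times E^*$, and therefore $b'=b+\tau p$. Using the last inequality of (4.2.7), we conclude that $\lambda$ is a probability vector on $I$ with

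$$\sum_i\lambda_i\beta_{\kappa(i)}<\infty,\qquad\sum_i\lambda_im_i=b+\tau p,\qquad\sum_i\lambda_iq(m_i)\le q(b)+\sigma\tau.\tag{4.2.9}$$

*Step 7: comparison of the two signs.* Let $(\lambda^+,\tau^+)$ and $(\lambda^-,\tau^-)$ satisfy (4.2.9) for $\sigma=1$ and $\sigma=-1$ respectively. Pair the identity $\sum_l(\lambda_l^+-\lambda_l^-)m_l=(\tau^+-\tau^-)p$ with $d_i$. By (4.2.4),

$$|\tau^+-\tau^-|\le\sum_{l>i}(\lambda_l^++\lambda_l^-)\beta_{\kappa(l)}\to0\qquad\text{as }i\to\infty .$$

So $\tau^+$ and $\tau^-$ have a common value $\tau$. Choose $\sigma$ with $\sigma\tau=-|\tau|$, let $\lambda$ be the corresponding vector, and put $b':=\sum_i\lambda_im_i=b+\tau p$. Since $q(p)=0$ and $|[b',p]|\le1$,

$$\sum_i\lambda_iq(m_i)\le q(b)-|\tau|=q(b')-\tau[b',p]-|\tau|\le q(b').$$

Identity (0.0.1) holds for $\lambda$ by absolute convergence, and $q(m_i-m_l)>0$ for distinct $i,l\in I$. Hence $\lambda$ is concentrated at a single index $i$. Thus $b=m_i-\tau p$, and $[b,p]=[m_i,p]=\pm1$, as required. ▌

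We can now answer Problem 0.2 of [1] in every Banach space.

**Theorem 4.3.** *The following are equivalent.*

*(a) $E$ is reflexive.*

*(b) Every maximal monotone $S\colon E\to2^{E^*}$ is strongly maximal monotone.*

*(c) Every maximal monotone $S\colon E\to2^{E^*}$ is maximal with respect to $K\times\{x^*\}$, for all closed line segments $K\subset E$ and all $x^*\in E^*$.*

*(d) Every maximal monotone $S\colon E\to2^{E^*}$ is maximal with respect to $\{x\}\times L$, for all $x\in E$ and all closed line segments $L\subset E^*$.*

**Proof.** Clearly (b) implies (c) and (d). If $E$ is not reflexive, apply Theorem 4.2 and Lemma 4.1. A nonzero $p=(e,0)$ disproves (c), and a nonzero $p=(0,e^*)$ disproves (d).

The implication (a)$\Rightarrow$(b) is known (see [9]); here is a short proof. Let $L$ be nonempty, convex and weak\* compact. Suppose that, for each $(s,s^*)\in G(S)$, some $x^*\in L$ satisfies $\langle s-x,s^*-x^*\rangle\ge0$. The function $f(s):=\max_{x^*\in L}\langle x-s,x^*\rangle$ is convex and continuous, and $\partial f(x)=-L$. For $s^*\in Ss$ and $y^*\in\partial f(s)$,

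$$\langle s-x,s^*+y^*\rangle=\langle s-x,s^*\rangle+f(s)\ge0 .$$

Rockafellar's theorem [7] states that, in a reflexive space, the sum of two maximal monotone multifunctions is maximal monotone if the domain of one meets the interior of the domain of the other. So $S+\partial f$ is maximal monotone, and hence $0\in Sx-L$. The other half of strong maximality follows by applying this argument to $S^{-1}$. ▌
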